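# On sharing one linesearch among several forward–backward steps for convex minimization problems: the exact range of relaxation parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SP-forward–backward algorithm with linesearch of Yatakoat, Suantai and Hanjing runs the Bello Cruz–Nghia linesearch three times per iteration. We ask when one run can serve several consecutive steps. Suppose that $m\ge2$ steps with constant relaxation weights in $(0,1]$ share one linesearch of tolerance $\delta$. We prove that the scheme converges weakly to a minimizer of every solvable convex composite problem with Lipschitz gradient if and only if $m=2$, $\delta<1/2$, the first weight is $1$, and the second is at most $2(1-2\delta)/(2-4\delta+\delta^2)$. Without a proximal term, the exact bound is $\sqrt{1-2\delta}/(1-\delta)$. In particular, two full steps can cycle however small $\delta$ is. For regularized least squares, the second linesearch of the SP algorithm can be omitted under an explicit condition, which the published parameters satisfy. If the third is omitted too, then for all constant weights in $(0,1)$ the algorithm can stall at a nonoptimal point of a two-variable LASSO problem.

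**MSC:** 47H10; 47J25; 65K05; 90C25

**Keywords:** Convex minimization problems; Forward–backward algorithms; Linesearch; SP-iteration; Periodic orbits

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. We consider the problem

$$\underset{x\in\mathcal H}{\text{minimize}}\ \ \Psi(x):=\psi_1(x)+\psi_2(x),\tag{1}$$

where $\psi_1$ is convex and differentiable and $\psi_2$ is proper, lower semicontinuous and convex. For a stepsize $c>0$ and a weight $\lambda\in[0,1]$, put

$$T_c:=\operatorname{prox}_{c\psi_2}(I-c\nabla\psi_1),\qquad R_{c,\lambda}:=(1-\lambda)I+\lambda T_c .$$

In 2016, Bello Cruz and Nghia [2] analyzed the following stepsize rule, which needs no Lipschitz constant.

> **Linesearch.** Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$. For $u\in\mathcal H$, let $\mathrm{LS}(u)$ be the largest $c\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that
> $$c\|\nabla\psi_1(T_cu)-\nabla\psi_1(u)\|\le\delta\|T_cu-u\|.$$

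They proved weak convergence of $x_{n+1}=T_{\mathrm{LS}(x_n)}x_n$ for $\delta<1/2$, and Salzo [13] extended the range to $\delta<1$. Kankam, Pholasa and Cholamjiak [8] later used one stepsize for two consecutive steps, with a linesearch that tests both steps at every trial.

In 2022, Yatakoat, Suantai and Hanjing [15] combined inertia with the SP-iteration of [12]:

$$\begin{aligned}u_n&=x_n+\alpha_n(x_n-x_{n-1}),& v_n&=R_{c_n^1,\beta_n}u_n,\\ y_n&=R_{c_n^2,\gamma_n}v_n,& x_{n+1}&=R_{c_n^3,\vartheta_n}y_n .\end{aligned}\tag{2}$$

Their first algorithm, SP-FBS, uses one stepsize $c_n^1=c_n^2=c_n^3<2/L$, where $L$ is the Lipschitz constant of $\nabla\psi_1$. Their second algorithm, SP-FBSL, avoids $L$ at the price of three linesearches: $c_n^1=\mathrm{LS}(u_n)$, $c_n^2=\mathrm{LS}(v_n)$ and $c_n^3=\mathrm{LS}(y_n)$. The comparison suggests a question: *how many steps can one linesearch serve?*

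Earlier work on reusing stepsize information points in both directions. Delayed exact stepsizes converge on unconstrained strongly convex quadratics [5], whereas Barzilai–Borwein steps can cycle on constrained or nonquadratic problems [3, 4]. Malitsky and Mishchenko [9, 10] never test a step in advance, but they estimate the curvature after every step and restrict the growth of the stepsize. None of these results covers a linesearch that restarts from $\sigma$ and whose output is then reused.

Motivated by this question, we determine exactly which constant weights allow sharing on all problems with Lipschitz gradient (Theorem 4.1). One linesearch serves a full step followed by one step of weight at most

$$\gamma^*(\delta):=\frac{2(1-2\delta)}{2-4\delta+\delta^2},\qquad 0<\delta<\tfrac12,$$

and every other choice of two or more positive weights admits a cycle. For example, $\gamma^*(0.1)=160/161$.

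Section 3 proves convergence, also for variable weights and uniformly continuous gradients under a strict parameter inequality. Section 4 constructs the cycles. Section 5 treats least squares problems, including the LASSO model used in [15].

## 2 Preliminaries

We work under the assumptions of [15]:

- (B1) $\psi_1:\mathcal H\to\mathbb R$ and $\psi_2:\mathcal H\to\mathbb R\cup\{\infty\}$ are proper, lower semicontinuous and convex, and $\Omega:=\operatorname{Argmin}\Psi\ne\emptyset$.
- (B2) $\psi_1$ is differentiable and $\nabla\psi_1$ is uniformly continuous on $\mathcal H$.

The modulus $\omega(t):=\sup\{\|\nabla\psi_1(x)-\nabla\psi_1(y)\|:\|x-y\|\le t\}$ is then finite and nondecreasing, and $\omega(t)\to0$ as $t\to0$.

We recall some standard facts [1]. The fixed point set of $T_c$ is $\Omega$, and

$$\frac{x-T_cx}{c}-\nabla\psi_1(x)\in\partial\psi_2(T_cx).\tag{3}$$

If $z_n\rightharpoonup z$, $s_n\in\partial\Psi(z_n)$ and $s_n\to0$, then $z\in\Omega$. If $\nabla\psi_1$ is $L$-Lipschitz, then

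$$\psi_1(x)\ge\psi_1(y)+\langle\nabla\psi_1(y),x-y\rangle+\frac1{2L}\|\nabla\psi_1(x)-\nabla\psi_1(y)\|^2 .\tag{4}$$

Multiplying $\psi_1,\psi_2$ by a positive constant and dividing $\sigma$ by that constant leaves all iterates unchanged.

**Lemma 2.1** ([7]) *For each $x\in\mathcal H$, the function $c\mapsto\|x-T_cx\|$ is nondecreasing and $c\mapsto\|x-T_cx\|/c$ is nonincreasing.*

**Lemma 2.2** ([11]) *If $\lim_n\|x_n-z\|$ exists for every $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The next lemma is an elementary form of smooth convex interpolation [14]. See [6] for the use of interpolation to construct cycles.

**Lemma 2.3** *Suppose that finitely many triples $(z_i,a_i,f_i)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ satisfy*

$$f_j>f_i+\langle a_i,z_j-z_i\rangle\qquad(i\ne j).\tag{5}$$

*Then there is a strongly convex function $f$ with Lipschitz gradient such that $\nabla f(z_i)=a_i$ for all $i$.*

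*Proof* For $\varepsilon>0$, write

$$\max_i\Big\{f_i+\langle a_i,x-z_i\rangle+\frac\varepsilon2\|x-z_i\|^2\Big\}=\frac\varepsilon2\|x\|^2+P(x),$$

where $P$ is a maximum of finitely many affine functions. If $\varepsilon$ is small, then by (5) only the $i$th term is active near $z_i$. Convolve $P$ with a smooth, even probability density of sufficiently small support. The result is convex, has Lipschitz gradient, and equals $P$ near each $z_i$. Adding $\frac\varepsilon2\|x\|^2$ gives $f$. □

## 3 The SP-forward–backward splitting algorithm with a shared linesearch

In this section, the first two steps of (2) use the same stepsize. For $\beta\in(0,1]$, let $\mathrm{LS}_\beta(u)$ be the largest $c\in\{\sigma,\sigma\theta,\dots\}$ such that

$$c\max\big\{\|\nabla\psi_1(T_cu)-\nabla\psi_1(u)\|,\ \|\nabla\psi_1(R_{c,\beta}u)-\nabla\psi_1(u)\|\big\}\le\delta\|T_cu-u\|.\tag{6}$$

This test involves only the first step. Moreover, $\mathrm{LS}_\beta=\mathrm{LS}$ if $\beta=1$ or if $\psi_1$ is quadratic.

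If a trial $\tau\le\sigma$ is rejected, then Lemma 2.1 gives

$$\frac\delta\sigma\|u-T_\sigma u\|\le\frac\delta\tau\|u-T_\tau u\|<\omega(\|u-T_\tau u\|).\tag{7}$$

If every trial were rejected, we would have $\|u-T_\tau u\|\le\tau\,\omega(\|u-T_\sigma u\|)/\delta\to0$ along the trials. Then (7) would give $T_\sigma u=u$, so $\sigma$ would have been accepted. Hence $\mathrm{LS}_\beta$ is well defined.

> **Algorithm 1.** Choose $x_0,x_1\in\mathcal H$. For $n\ge1$, set
> $$\begin{aligned}u_n&=x_n+\alpha_n(x_n-x_{n-1}),& c_n&=\mathrm{LS}_{\beta_n}(u_n),\\ v_n&=R_{c_n,\beta_n}u_n,& y_n&=R_{c_n,\gamma_n}v_n,\\ x_{n+1}&=R_{\mathrm{LS}(y_n),\vartheta_n}y_n .\end{aligned}$$
> When $\vartheta_n=0$, the last linesearch is not run.

Put $\kappa=\gamma/(2-\gamma)$. When $\psi_2=0$, the smaller value $\kappa=\gamma^2$ may be used throughout. Define

$$\Delta(\beta,\gamma):=2(\beta+\gamma)(1-\beta)(1-\delta)+\beta^2-\kappa(1+\delta^2)-2\delta\max\{\beta^2-\kappa,0\}.$$

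In particular,

$$\Delta(1,\gamma)=1-2\delta-\kappa(1-\delta)^2 .\tag{8}$$

The next lemma controls the untested step through the gradient difference over the preceding step. A similar device is used in [9, 10].

**Lemma 3.1** *Let $\delta<1/2$, $\beta\in(0,1]$ and $\gamma\in[0,1]$. Put $c=\mathrm{LS}_\beta(u)$, $\bar u=T_cu$ and $y=R_{c,\gamma}R_{c,\beta}u$.*

(i) *For every $z\in\Omega$,*

$$\|y-z\|^2\le\|u-z\|^2-2c(\beta+\gamma)\big[\Psi(\bar u)-\Psi(z)\big]-\Delta(\beta,\gamma)\|u-\bar u\|^2 .\tag{9}$$

(ii) *If $\nabla\psi_1$ is $L$-Lipschitz, $\beta=1$ and $\Delta(1,\gamma)\ge0$, then (9) holds with $\Delta(1,\gamma)$ replaced by a positive constant depending only on $\kappa$, $\delta$ and $\sigma L$.*

*Proof* Replacing $\psi_i$ by $c\psi_i$, we may assume that $c=1$. Put $v=R_{1,\beta}u$, $\bar v=T_1v$, $\phi=\Psi(\bar u)-\Psi(z)$, and

$$G=u-\bar u,\quad G'=v-\bar v,\quad E=\nabla\psi_1(\bar u)-\nabla\psi_1(u),\quad D=\nabla\psi_1(v)-\nabla\psi_1(u).$$

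By (3), $b:=G-\nabla\psi_1(u)\in\partial\psi_2(\bar u)$ and $b':=G'-\nabla\psi_1(v)\in\partial\psi_2(\bar v)$. Convexity gives

$$\begin{aligned}\psi_1(v)&\ge\psi_1(\bar u)+(1-\beta)\langle\nabla\psi_1(\bar u),G\rangle,\\ \psi_1(u)&=\psi_1(v)+\beta\langle\nabla\psi_1(v),G\rangle+\varepsilon\quad\text{for some }\varepsilon\ge0,\\ \psi_2(\bar v)&\ge\psi_2(\bar u)+\langle b,(1-\beta)G-G'\rangle .\end{aligned}$$

Together with the subgradient inequalities evaluated at $z$, these yield

$$\begin{aligned}\langle G,u-z\rangle&\ge\psi_1(u)+\psi_2(\bar u)-\Psi(z)+\langle b,G\rangle\\&\ge\phi+(1-\beta)\langle G+E,G\rangle+\beta\langle G+D,G\rangle+\varepsilon .\end{aligned}$$

Since $b'-b=G'-G-D$, they also yield

$$\begin{aligned}\langle G',v-z\rangle&\ge\psi_1(v)+\psi_2(\bar v)-\Psi(z)+\langle b',G'\rangle\\&\ge\phi+(1-\beta)\langle G+E,G\rangle+\langle G'-G-D,G'\rangle .\end{aligned}$$

We insert both bounds into

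$$\|y-z\|^2=\|u-z\|^2-2\beta\langle G,u-z\rangle+\beta^2\|G\|^2-2\gamma\langle G',v-z\rangle+\gamma^2\|G'\|^2 .$$

The resulting terms containing $G'$ satisfy

$$2\gamma\langle G+D,G'\rangle-\gamma(2-\gamma)\|G'\|^2\le\kappa\|G+D\|^2 .$$

This follows by completing the square or, when $\psi_2=0$ and $\kappa=\gamma^2$, from $G'=G+D$. Hence $\|y-z\|^2\le\|u-z\|^2-2(\beta+\gamma)\phi-S$, where

$$S=2(\beta+\gamma)(1-\beta)\langle G+E,G\rangle+(\beta^2-\kappa)\big(\|G\|^2+2\langle D,G\rangle\big)-\kappa\|D\|^2+2\beta\varepsilon .$$

(i) By (6), $\|D\|,\|E\|\le\delta\|G\|$. Monotonicity of $\nabla\psi_1$ gives $\langle D,G\rangle\le0$. Therefore $S\ge\Delta(\beta,\gamma)\|G\|^2$.

(ii) Write $\|D\|=s\|G\|$ with $s\in[0,\delta]$. The rescaled gradient is $\sigma L$-Lipschitz, so (4) gives $2\varepsilon\ge\|D\|^2/(\sigma L)$. Thus

$$S\ge\Big[1-2s-\kappa(1-s)^2+\frac{s^2}{\sigma L}\Big]\|G\|^2 .$$

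The function $1-2s-\kappa(1-s)^2$ is strictly decreasing on $[0,\delta]$ and is nonnegative at $\delta$ by (8). Hence the bracket has a positive minimum on $[0,\delta]$. □

We can now prove the convergence theorem for Algorithm 1.

**Theorem 3.2** *Assume* (B1), (B2) *and $\delta<1/2$. Let $\beta_n\in(0,1]$, $\gamma_n,\vartheta_n\in[0,1]$, $\alpha_n\ge0$ and $\sum_n\alpha_n<\infty$. Suppose that one of the following holds:*

- (C1) $\inf_n\Delta(\beta_n,\gamma_n)>0$;
- (C2) *$\nabla\psi_1$ is Lipschitz, $\beta_n\equiv1$, $\gamma_n\equiv\gamma$ and $\Delta(1,\gamma)\ge0$.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Omega$.*

*Proof* Let $z\in\Omega$ and $\bar u_n=T_{c_n}u_n$. Lemma 3.1 with $\beta=1$ and $\gamma=0$ shows that $\|T_{\mathrm{LS}(y_n)}y_n-z\|\le\|y_n-z\|$. Applying the lemma also at $u_n$, we find $\Delta_0>0$ such that

$$\|x_{n+1}-z\|^2\le\|y_n-z\|^2\le\|u_n-z\|^2-\Delta_0\|u_n-\bar u_n\|^2 .\tag{10}$$

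Thus $M_n:=\max\{\|x_n-z\|,\|x_{n-1}-z\|\}$ satisfies $M_{n+1}\le(1+2\alpha_n)M_n$. It follows that $\{x_n\}$ is bounded and $\sum_n\|u_n-x_n\|<\infty$.

Since $\|x_{n+1}-z\|\le\|x_n-z\|+\|u_n-x_n\|$, the sequence $\|x_n-z\|$ converges, and $\|u_n-z\|$ has the same limit. By (10), $\|u_n-\bar u_n\|\to0$.

If $c_n=\sigma$, then $T_\sigma u_n=\bar u_n$. Otherwise $c_n/\theta$ was rejected, and (7) with Lemma 2.1 gives

$$\|u_n-T_\sigma u_n\|\le\frac\sigma\delta\,\omega\big(\|u_n-\bar u_n\|/\theta\big).$$

Hence $u_n-T_\sigma u_n\to0$. By (3) and (B2),

$$\frac{u_n-T_\sigma u_n}{\sigma}+\nabla\psi_1(T_\sigma u_n)-\nabla\psi_1(u_n)$$

belongs to $\partial\Psi(T_\sigma u_n)$ and tends to $0$. Every weak cluster point of $\{x_n\}$ therefore lies in $\Omega$, and Lemma 2.2 applies. □

*Remark 3.3* Suppose in addition that $\alpha_n\equiv0$ and that $\nabla\psi_1$ is $L$-Lipschitz. Then $c_n\ge\underline c:=\min\{\sigma,\delta\theta/L\}$, and summing (9) gives

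$$\min_{k\le n}\Psi(\bar u_k)-\min\Psi\le\frac{\operatorname{dist}(x_1,\Omega)^2}{2\underline c\sum_{k\le n}(\beta_k+\gamma_k)}.$$

For weights $(1,\gamma,0)$, this best-iterate bound is smaller by the factor $1+\gamma$ than the bound of [2, Theorem 4.3] after the same number of linesearches.

## 4 The exact range of parameters for a single linesearch

Let $m\ge2$ and $\lambda_1,\dots,\lambda_m\in(0,1]$. We now study the scheme

$$u_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad c_n=\mathrm{LS}(u_n),\qquad x_{n+1}=R_{c_n,\lambda_m}\cdots R_{c_n,\lambda_1}u_n .\tag{11}$$

For $m=3$, this is (2) with constant weights and a single linesearch.

**Theorem 4.1** *Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$. The following statements are equivalent:*

(i) *For every problem satisfying* (B1) *with $\nabla\psi_1$ Lipschitz, all starting points and all summable $\alpha_n\ge0$, the sequence (11) converges weakly to a minimizer.*

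(ii) *$m=2$, $\lambda_1=1$, $\delta<1/2$ and $\lambda_2\le\gamma^*(\delta)$.*

*For problems with $\psi_2=0$, the same equivalence holds with $\gamma^*(\delta)$ replaced by $\sqrt{1-2\delta}/(1-\delta)$.*

*In both settings, if* (ii) *fails, then (11) with $\alpha_n\equiv0$ has a nonconstant periodic orbit for a finite-dimensional problem in which $\psi_1$ is strongly convex with Lipschitz gradient.*

By (8), each of the two bounds on $\lambda_2$ is equivalent to $\Delta(1,\lambda_2)\ge0$ for the corresponding $\kappa$. So (ii) implies (i) by Theorem 3.2 with $\vartheta_n\equiv0$. The converse and the last assertion follow from Propositions 4.2 and 4.4 below.

**Proposition 4.2** *If $m\ge3$ or $\lambda_1<1$, then (11) with $\alpha_n\equiv0$ has an orbit of period two in $\mathbb R^2$, for $\psi_2=0$ and some strongly convex $\psi_1$ with Lipschitz gradient.*

*Proof* By scaling, take $\sigma=1$. Let $\varepsilon=\min\{\delta,1/2\}$ and $\varphi(x)=\|x\|^{1+\varepsilon}/(4+4\varepsilon)$. This function is strictly convex. A gradient step of size $\lambda_i$ for $\varphi$ acts along a ray by $h_i(r)=r-\lambda_ir^\varepsilon/4$.

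Put $j=1$ if $\lambda_1<1$, and $j=2$ otherwise. Then $j+1\le m$. Define $r_0=1$ and $r_i=h_i(r_{i-1})$ for $1\le i\le j+1$. These numbers decrease strictly, are at least $1/4$, and satisfy $r_j\ne3/4$.

Next put $s_m=1$. For $i=m,\dots,j+2$, the intermediate value theorem gives $s_{i-1}>s_i$ with $h_i(s_{i-1})=s_i$. Choose unit vectors $e,e'$ with $\langle e,e'\rangle=r_{j+1}/s_{j+1}\in(0,1)$. The vector $w=r_{j+1}e-s_{j+1}e'$ satisfies

$$\langle w,e\rangle=0,\qquad\langle w,e'\rangle<0.\tag{12}$$

At the points $re$ and $re'$ with $r\in\{r_0,\dots,r_j,\tfrac34,s_{j+1},\dots,s_m\}$, prescribe the values and gradients of $\varphi$, with two exceptions. Add $w/\lambda_{j+1}$ to the gradient at $r_je$, and make the symmetric change at $r_je'$. Strict convexity and (12) imply (5). Let $\psi_1$ be the function given by Lemma 2.3.

At $e$, the first trial point is $\frac34e$. It is accepted because $\frac14(1-(3/4)^\varepsilon)\le\frac\delta4$. The first $j$ steps lead to $r_je$, and the next leads to $r_{j+1}e-w=s_{j+1}e'$. Any remaining steps lead to $e'$. By symmetry, the following iteration returns to $e$. □

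It remains to treat the weights $(1,\gamma)$. We first find one planar iteration that increases the distance from the origin. In the next lemma, $a$ and $a'$ stand for the scaled gradients at $u$ and $v$, and $b$ stands for a normal vector to a constraint at $p$.

**Lemma 4.3** *Let $\gamma\in(0,1]$ and $\kappa\in\{\gamma/(2-\gamma),\gamma^2\}$. Suppose that $\delta\ge1/2$ or $\kappa(1-\delta)^2>1-2\delta$. Then there are $u,v,p,a'\in\mathbb R^2$ such that, with*

$$a=u-v,\qquad b=v-p-a',\qquad u^+=(1-\gamma)v+\gamma p,$$

*the following hold:*

- (a) $\|a'-a\|<\delta\|a\|$ *and* $0<\langle a',a\rangle<\min\{\|a\|^2,\langle a,u\rangle\}$;
- (b) $\langle a',v\rangle>0$, $\langle a,u^+\rangle\le0$ *and* $\langle a',u^+\rangle\le0$;
- (c) $\langle b,p\rangle=0$, $\langle b,u\rangle\le0$ *and* $\langle b,v\rangle\le0$, *with $b=0$ if $\kappa=\gamma^2$;*
- (d) *$v$ and $p$ have positive coordinates in an orthogonal basis $(u,u^\perp)$ with $\|u^\perp\|=\|u\|$;*
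- (e) $\|u^+\|>\|u\|$.

*Proof* Choose $d\in(0,\min\{\delta,1/2\})$ such that $\rho:=1-d$ satisfies $\kappa\rho^2>1-2d$. Put $\mu=1/(2-\gamma)$ if $\kappa=\gamma/(2-\gamma)$, and $\mu=1$ if $\kappa=\gamma^2$. In both cases, $\kappa=2\gamma\mu-\gamma(2-\gamma)\mu^2$.

For $0<\eta<\min\{d,\gamma\mu\rho\}$ and large $h$, set

$$u=(-\rho-\eta,\,h),\quad v=(d-\eta,\,h),\quad p=(d-\eta+\mu\rho,\ h-\xi/h),\quad a'=(-\rho,\ \rho d/h).$$

Then $a=(-1,0)$ and $b=((1-\mu)\rho,\,(\xi-\rho d)/h)$. The equation $\langle b,p\rangle=0$ reads

$$(\xi-\rho d)(1-\xi/h^2)=-(1-\mu)\rho(d-\eta+\mu\rho).$$

By the implicit function theorem in the variable $h^{-2}$, it has a solution with

$$\xi\to\xi_\infty:=\rho d-(1-\mu)\rho(d-\eta+\mu\rho)\qquad(h\to\infty).$$

For $\mu=1$, this solution is $\xi=\rho d$, and $b=0$.

We have $\|a'-a\|\to d$, $\langle a',a\rangle=\rho$ and $\langle a,u\rangle=\rho+\eta$. This gives (a) for large $h$. Statement (b) follows from

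$$\langle a',v\rangle=\rho\eta,\qquad\langle a,u^+\rangle=\eta-d-\gamma\mu\rho,\qquad\langle a',u^+\rangle\to\rho(\eta-\gamma\mu\rho).$$

If $\mu<1$, then $\langle b,v\rangle=\langle b,v-p\rangle\to-\mu(1-\mu)\rho^2$ and $\langle b,u\rangle=\langle b,v\rangle-(1-\mu)\rho$. This gives (c).

Take $u^\perp=(h,\rho+\eta)$. Then $\langle v,u^\perp\rangle=h$ and $\langle p,u^\perp\rangle=(1+\mu\rho)h+o(1)$, while $\langle v,u\rangle$ and $\langle p,u\rangle$ equal $h^2+O(1)$. This gives (d). Finally,

$$\|u^+\|^2-\|u\|^2\to(d-\eta+\gamma\mu\rho)^2-2\gamma\xi_\infty-(\rho+\eta)^2 .$$

At $\eta=0$, the right-hand side equals $\kappa\rho^2-(1-2d)>0$. So (e) holds if we first take $\eta$ small and then $h$ large. □

**Proposition 4.4** *Under the hypotheses of Lemma 4.3, scheme (11) with weights $(1,\gamma)$ and $\alpha_n\equiv0$ has a nonconstant periodic orbit for some finite-dimensional problem. In this problem, $\psi_1$ is strongly convex with Lipschitz gradient and $\psi_2$ is the indicator of a polyhedral cone. If $\kappa=\gamma^2$, one can take $\psi_2=0$.*

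*Proof* We repeat the expanding iteration in new dimensions and then return to the starting point. Additional variables force the linesearch to select the required stepsizes.

*Step 1: Expansion.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put $u_1=e_1$. Given $u_n\in\operatorname{span}\{e_1,\dots,e_n\}$ with $n<N$, let $J_n:\mathbb R^2\to\mathbb R^N$ be the linear map with

$$J_nu=u_n,\qquad J_nu^\perp=\|u_n\|e_{n+1}.$$

It is a multiple of an isometry. Let $v_n,p_n,a_n,a_n',b_n,u_{n+1}$ be the images of $v,p,a,a',b,u^+$. They inherit (a)–(c).

By (d) and (e), there are $A,B>0$ with $A^2+B^2>1$ such that $u_{n+1}=Au_n+B\|u_n\|e_{n+1}$. All points $u_n,v_n,p_n$ have nonnegative coordinates. Moreover,

$$\langle u_N,e_1\rangle=A^{N-1},\qquad\|u_N\|=(A^2+B^2)^{(N-1)/2}.\tag{13}$$

*Step 2: Return.* If $\kappa=\gamma^2$, put

$$v_N=\frac{\gamma u_N}{1+\gamma},\qquad a_N'=\frac{u_N}{1+\gamma}-\frac{e_1}\gamma,\qquad p_N=v_N-a_N' .$$

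Otherwise, put

$$v_N=0,\qquad a_N'=u_N-\Big(A^{N-1}+\frac1\gamma\Big)e_1,\qquad p_N=\frac{e_1}\gamma .$$

Let $a_N=u_N-v_N$ and $b_N=v_N-p_N-a_N'$. Then $b_N=0$ in the first case and $b_N=A^{N-1}e_1-u_N$ in the second.

In both cases, $(1-\gamma)v_N+\gamma p_N=u_1$. Also, $a_N-a_N'$ is a positive multiple of $e_1$, so $\langle a_N',a_N\rangle<\|a_N\|^2$. By (13), we can fix $N\ge2$ so large that $\|a_N'-a_N\|<\delta\|a_N\|$.

For $n<N$, let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{u_n,e_{n+1}\}$. This plane contains $a_n,a_n',b_n$ and $u_{n+1}$. The construction has two properties:

- (P1) For $k>n$, $\Pi_n$ maps $u_k$ and $v_k$, and also $p_k$ when $k<N$, to nonnegative multiples of $u_{n+1}$. Indeed, each of these points is such a multiple plus a vector in $\operatorname{span}\{e_{n+2},\dots,e_N\}$.
- (P2) $\Pi_n$ maps $e_1$, and the points $v_k,p_k$ with $k<n$, to nonnegative multiples of $u_n$. Indeed, they are nonnegative vectors orthogonal to $e_{n+1}$.

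*Step 3: The cone.* Let $K=\{x\in\mathbb R^N:\langle b_n,x\rangle\le0\text{ for }1\le n\le N\}$. If $\kappa=\gamma^2$, then $K=\mathbb R^N$.

In the other case, all $v_k,p_k$ still belong to $K$. The constraints with $n<N$ follow from (c), (P1) and (P2), because $u_{n+1}$ is a convex combination of $v_n$ and $p_n$. The last constraint holds for every nonnegative vector.

Since $\langle b_n,p_n\rangle=0$ for all $n$, the vector $b_n$ is normal to $K$ at $p_n$. The projection $P_K$ therefore satisfies

$$P_K(u_n-a_n)=v_n,\qquad P_K(v_n-a_n')=P_K(p_n+b_n)=p_n .\tag{14}$$

*Step 4: The smooth function.* For each $n$, choose $\tau_n,\varepsilon_n>0$ with $\langle a_n',a_n\rangle<\tau_n<\|a_n\|^2$. For $n<N$, properties (a) and (b) allow us to require also

$$\varepsilon_n<\langle a_n',v_n\rangle,\qquad\varepsilon_n+\tau_n<\langle a_n,u_n\rangle .\tag{15}$$

For stepsizes $c_n$ still to be chosen, consider the triples

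$$\Big(u_n,\ \frac{a_n}{c_n},\ \frac{\varepsilon_n+\tau_n}{c_n}\Big),\qquad\Big(v_n,\ \frac{a_n'}{c_n},\ \frac{\varepsilon_n}{c_n}\Big).$$

The two triples with the same index satisfy (5) by the choice of $\tau_n$.

Let $z\in\{u_k,v_k\}$ with $k>n$. By (P1) and (b), $\langle a_n,z\rangle\le0$ and $\langle a_n',z\rangle\le0$. By (15), the two affine functions associated with index $n$ are negative at $z$. The value prescribed at $z$ is positive, so these instances of (5) hold.

The remaining instances require the values at $u_n,v_n$ to exceed the affine functions with indices $k>n$. This holds when $c_n$ is small enough in terms of $c_{n+1},\dots,c_N$. We therefore choose $c_N,c_{N-1},\dots,c_1$ successively in $\{\sigma,\sigma\theta,\dots\}$. Lemma 2.3 now gives a function $f$ with

$$c_n\nabla f(u_n)=a_n,\qquad c_n\nabla f(v_n)=a_n' .\tag{16}$$

*Step 5: The linesearch.* Let $\hat e_1,\dots,\hat e_{2N}$ be the standard basis of $\mathbb R^{2N}$, with cyclic indices. Put $t_{2n-1}=c_n$ and $t_{2n}=\gamma c_n$. For $s>0$, the triples

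$$\big(s\hat e_i,\ s(\hat e_i-\hat e_{i+1})/t_i,\ 0\big)$$

satisfy (5). Let $g$ be the function given by Lemma 2.3. For $W>0$, define

$$\psi_1(x,y)=f(x)+g(y)+\frac W2\sum_{i=1}^{2N}\min\{y_i,0\}^2,$$

and let $\psi_2$ be the indicator of $K\times\mathbb R^{2N}$.

By (14) and (16), the two steps with stepsize $c_n$ act as

$$(u_n,s\hat e_{2n-1})\mapsto(v_n,s\hat e_{2n})\mapsto(u_{n+1},s\hat e_{2n+1}),\qquad u_{N+1}:=u_1 .$$

The term containing $W$ has zero gradient at these points. Since $\|a_n'-a_n\|<\delta\|a_n\|$, we can fix $s$ so small that each $c_n$ passes the linesearch test, for every $W$.

A larger trial $c>c_n$ produces a point whose coordinate $y_{2n-1}=s(1-c/c_n)$ is negative. This point does not depend on $W$, but the norm of $\nabla\psi_1$ there tends to infinity with $W$. There are finitely many such trials, so all are rejected when $W$ is large.

Thus the linesearch returns exactly $c_n$ at $(u_n,s\hat e_{2n-1})$, and the orbit has period $N$. This proves the proposition and completes the proof of Theorem 4.1. □

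*Remark 4.5* Without reuse or inertia, the unrelaxed method converges for every $\delta<1$ [13]. By Theorem 4.1, reusing the stepsize with any positive weight, however small, makes $\delta<1/2$ necessary.

## 5 Application to least squares problems

The image restoration model of [15] has $\psi_1(x)=\frac12\|Ax-b\|^2$ and $\psi_2(x)=\nu\|x\|_1$, with a matrix $A$, data $b$ and $\nu>0$. Since $\psi_1$ is quadratic, Algorithm 1 is exactly SP-FBSL with $c_n^2$ replaced by $c_n^1$.

**Corollary 5.1** *Let $\psi_1(x)=\frac12\|Ax-b\|^2$ and assume* (B1). *Take summable $\alpha_n\ge0$ and, as in the experiments of* [15], *$\delta=0.1$ and $\beta_n=\gamma_n=\vartheta_n=0.99n/(n+1)$. Then SP-FBSL with $c_n^2$ replaced by $c_n^1$ converges weakly to a minimizer.*

*Proof* Since $\beta/(2-\beta)\ge\beta^2$, we have

$$\Delta(\beta,\beta)=\beta\Big[4(1-\beta)(1-\delta)-\frac{(1-\beta)^2+\delta^2}{2-\beta}\Big].$$

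For $t=1-\beta_n\in[0.01,0.505]$, the bracket is at least $3.6t-t^2-0.01>0.025$. Hence (C1) holds. □

The third linesearch cannot be omitted as well, even when $\psi_1$ is quadratic.

**Theorem 5.2** *Fix $\sigma,\delta>0$, $\theta\in(0,1)$, $\beta,\gamma\in(0,1]$ and $\vartheta\in(0,1)$. Consider (11) with weights $(\beta,\gamma,\vartheta)$.*

(i) *There are a LASSO problem in $\mathbb R^2$ with invertible $A$ and a nonoptimal point $u$ such that $x_0=x_1=u$ implies $x_n=u$ for all $n$, for any $\{\alpha_n\}$.*

(ii) *There is a strongly convex least squares problem over a triangle for which, with $\alpha_n\equiv0$, all starting points in some open disc lead to the same nonoptimal limit.*

*Proof* By scaling, take $\sigma=1$. Subscripts on $w$, $x$ and $y$ denote coordinates in this proof.

(i) Put $\eta=\frac12\min\{\delta,1\}$. For small $\varepsilon>0$, define

$$d=(1,-\varepsilon),\qquad h=(\eta,-\eta),\qquad w=(\beta+\gamma)d-\beta\gamma h,$$

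$$\nu=\frac{\langle w/\vartheta+d,d\rangle-\langle h,w\rangle}{\varepsilon},\qquad k=\frac w\vartheta+d+(0,\nu).$$

As $\varepsilon\to0$, both coordinates of $w$ have positive limits. The numerator of $\nu$ equals $(1/\vartheta-\eta)w_1+\eta w_2+1+o(1)$, so $\nu\to\infty$.

For small $\varepsilon$, the vectors $d,w$ form a basis. Define a matrix $Q$ by $Qd=h$ and $Qw=k$. It is symmetric, since $\langle k,d\rangle=\langle h,w\rangle$. It is positive definite for small $\varepsilon$, since $\langle h,d\rangle\to\eta$, $\langle h,w\rangle$ stays bounded, and $\langle k,w\rangle\to\infty$. Set

$$u=(1,0)+(1/\vartheta-1)w,\qquad p_1=u+d,\qquad p_2=u+(1+\beta)d-\beta h,$$

and fix $\varepsilon$ so small that $p_1$ and $p_2$ also have positive coordinates. Let

$$\psi_1(x)=\tfrac12\langle Q(x-u),x-u\rangle-\langle d+(\nu,\nu),x\rangle,\qquad\psi_2(x)=\nu\|x\|_1 .$$

Up to an additive constant, this is a LASSO problem with $A=Q^{1/2}$.

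Soft thresholding of $u-\nabla\psi_1(u)=p_1+(\nu,\nu)$ gives $T_1u=p_1\ne u$, so $u$ is not a minimizer. The first trial is accepted, because $\|Qd\|=\sqrt2\,\eta<\delta\|d\|$.

At $v=u+\beta d$, we have $v-\nabla\psi_1(v)=p_2+(\nu,\nu)$. Hence $T_1v=p_2$, and the second step ends at $y=u+w$. Finally, $y-\nabla\psi_1(y)=(1+\nu,0)$, so $T_1y=(1,0)=y-w/\vartheta$. The third step therefore returns to $u$.

(ii) Put $d=(1,0)$, $w=\frac\beta4(1,1)$, $e=(1,-1)$, and

$$p_1=d,\quad p_2=d+w,\quad v=\beta d,\quad y=(1-\gamma)v+\gamma p_2,\quad p_3=-(1/\vartheta-1)y .$$

Since $\langle e,w\rangle=0$ and $\langle e,y\rangle>0$, we have $\langle e,p_3-p_1\rangle=\langle e,p_3-p_2\rangle<0$. Let $\psi_2$ be the indicator of the triangle with vertices $p_1,p_2,p_3$. Define

$$n_1=Me-\tfrac12(\beta d-w),\qquad n_2=Me+\tfrac12(\beta d-w),$$

$$\psi_1(x)=-\langle d+n_1,x\rangle+\tfrac12(\varepsilon x_1^2+Lx_2^2).$$

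For $\varepsilon=0$, the forward steps from $0$, $v$ and $y$ end at $p_1+n_1$, $p_2+n_2$ and $p_3+n_3$, respectively, where $n_3=y+d+n_1-p_3-(0,Ly_2)$. We claim that $M$ and $L$ can be chosen so that

$$\langle n_i,p_j-p_i\rangle<0\qquad(i\ne j).\tag{17}$$

For $\{i,j\}=\{1,2\}$, this follows from $\langle\beta d-w,w\rangle=\beta^2/8$. For $i\in\{1,2\}$ and $j=3$, it holds when $M$ is large. For $i=3$, it then holds when $L$ is large, because $y_2>0$ and $p_3$ has strictly the smallest second coordinate.

The strict inequalities (17) persist for small $\varepsilon\in(0,\delta)$, and the first trial at $0$ then passes the test strictly. By continuity, for every $u$ in a small disc about $0$, the linesearch returns $1$ and the three projections equal $p_1,p_2,p_3$.

Since $(1-\vartheta)y+\vartheta p_3=0$, one iteration on this disc is the map $u\mapsto(1-\beta)(1-\gamma)(1-\vartheta)u$. The iterates converge to $0$, which is not a minimizer because $T_10=p_1\ne0$. □

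## 6 Conclusions

For constant weights and convex problems with Lipschitz gradient, one Bello Cruz–Nghia linesearch with $\delta<1/2$ can serve a full forward–backward step and one more step of weight at most $\gamma^*(\delta)$. Every other choice of two or more weights in $(0,1]$ admits a cycle on a strongly convex problem. Without a proximal term, the exact bound is $\sqrt{1-2\delta}/(1-\delta)$.

For regularized least squares with the parameters of [15], two linesearches per SP iteration suffice. With one linesearch and constant weights in $(0,1)$, the iteration can stall on a two-variable LASSO problem.

The dimension and the Lipschitz constant in Proposition 4.4 depend on the parameters. We have not determined the threshold in a fixed dimension or under a fixed bound on $\sigma L$, and we do not claim that (C1) is sharp when $\beta_n<1$.
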